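\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{Restricted Isometry Property of Subspace Projection Matrices
from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subspace can be stored through a few linear measurements of its projection
matrix. Shen and Gu showed that, for $s$ dimensional subspaces of $\R^N$, a
random orthoprojector with $O(s(N-s)\log N)$ rows has the restricted isometry
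property (RIP) on these matrices. We give a short, self-contained proof that
uses no manifold geometry, covering sets, or chaining. By the parallelogram
law, a single badly distorted difference of projection matrices forces large
distortion on a set of low rank matrices whose measure is bounded below.
Fubini's theorem then shows that this is unlikely. The proof gives explicit
constants and loses no logarithm: $O(s(N-s)/\varepsilon^2)$ measurements
suffice for distortion $\varepsilon$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Random compression nearly preserves the length of any one signal, up to a known
scale. The restricted isometry property (RIP) asks for this simultaneously on
an infinite family, such as the sparse vectors \cite{BDDW} or the low rank
matrices \cite{RFP,CP}. Most of the work in proving it lies in the passage from
one signal to the whole family.

Shen and Gu \cite{SG} made this passage for differences of subspace projection
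matrices. They regard the projection matrices as a manifold, determine its
tangent and normal spaces, and compute its reach. A covering of the chords of a
manifold \cite{YWR} and the metric entropy of the Grassmannian \cite{Szarek}
then reduce the problem to the Johnson--Lindenstrauss lemma.

A shorter route goes through the RIP of low rank matrices, because a difference
of two projection matrices of rank $s$ has rank at most $2s$. This reduction is
used, for example, by Delogne and Jacques \cite{DJ}. The simplest earlier proof
that we know completes it with the argument of Cand\`es and Plan
\cite[Theorem 2.3]{CP}, which refines that of Recht, Fazel, and Parrilo
\cite{RFP}. There one builds a net from nets for the three factors of the
singular value decomposition and takes a union bound. One then extends the
estimate beyond the net by splitting the residual into two matrices of lower
rank. This removes the factor $\log N$ but leaves a factor
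$\log(1/\varepsilon)$, which St\"oger and Zhu \cite[Appendix D]{SZ} avoid for
Gaussian measurements by chaining. More recent proofs use finite norming sets.
Zhang and Kileel \cite{ZK} obtain these from algebraic geometry, and Chiclana
\cite[Section 5]{Chiclana} obtains them from a net and the same splitting.

Here we keep the reduction to low rank and replace the construction, counting,
and extension of a net by one identity, equation \eqref{identity} below. Its
consequence, Lemma \ref{lem:volume}, belongs to a classical family: a
polynomial on a convex body is comparable to its maximum on a set that is at
worst exponentially small. With other constants, the lemma also follows from
the Remez inequality of Brudnyi and Ganzburg \cite{BG}. Controlling a supremum
by an average is likewise an existing idea, found in the work of Barvinok
\cite{Barvinok} and in PAC-Bayesian bounds for random matrices
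\cite{Zhivotovskiy}. Our contribution is to observe that, on the two factors of
a low rank matrix, the required inequality comes directly from the
parallelogram law and yields the RIP at once. None of the results cited above
is used in the proof.

\section{Main result}
\label{sec:main}
Throughout, $1\leq s\leq N-1$, since otherwise there is only one subspace and
nothing to prove. We write $d=s(N-s)$.

\begin{definition}
The set of subspace projection matrices of rank $s$ is
\[
\mathcal{P}_{N,s}=\{P_X=XX^\T:\;X\in\R^{N\times s},\;X^\T X=I_s\}.
\]
For $m\leq N^2$, a random orthoprojector $\A:\R^{N\times N}\to\R^m$ is a linear
map whose rows are orthonormal and span a uniformly distributed $m$ dimensional
subspace of $\R^{N\times N}\cong\R^{N^2}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$ and $\beta>0$, and let $\A:\R^{N\times N}\to\R^m$ be a
random orthoprojector, where
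\begin{equation}\label{mbound}
\frac{72(15+\beta)}{\varepsilon^2}\,s(N-s)\leq m\leq N^2.
\end{equation}
With probability greater than $1-\e^{-\beta s(N-s)}$, all distinct
$P_X,P_Y\in\mathcal{P}_{N,s}$ satisfy
\begin{equation}\label{rip}
(1-\varepsilon)\frac{\sqrt{m}}{N}
\leq\frac{\|\A(P_X-P_Y)\|_2}{\|P_X-P_Y\|_F}
\leq(1+\varepsilon)\frac{\sqrt{m}}{N}.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains Theorem 1 of \cite{SG}. That theorem assumes
$N\geq3$, $m<N^2$, and
\[
m\geq C\,\frac{2+\beta}{\varepsilon^2-\varepsilon^3/3}\,
s(N-s)\log\frac{N}{\varepsilon},
\]
and concludes \eqref{rip} with probability greater than
$1-\e^{-c_1\beta s(N-s)}$, for unspecified universal constants $C$ and $c_1$.
Since $\log(N/\varepsilon)>1$ and $72(15+\beta)\leq540(2+\beta)$, we obtain it
with $C=540$ and $c_1=1$.
\end{remark}

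The order $s(N-s)$ cannot be lowered. For $B\in\R^{(N-s)\times s}$, let $P(t)$
be the projection matrix onto the column space of
$\left[\begin{smallmatrix}I_s\\ tB\end{smallmatrix}\right]$. As $t\to0$, the
quotient $(P(t)-P(0))/t$ tends to
$\left[\begin{smallmatrix}0&B^\T\\ B&0\end{smallmatrix}\right]$. Hence
\eqref{rip} makes $\A$ injective on a linear space of dimension $d$, and so
$m\geq d$.

Section \ref{sec:distortion} factors the differences $P_X-P_Y$ and proves two
lemmas, one deterministic and one probabilistic. Section \ref{sec:proof}
combines them.

\section{Distortion of Low Rank Products}
\label{sec:distortion}
Put $r=2\min(s,N-s)\leq N$. With $\|\cdot\|$ denoting the spectral norm, let
\[
\K=\{U\in\R^{N\times r}:\|U\|\leq1\}\times\{V\in\R^{r\times N}:\|V\|_F\leq1\},
\]
and let $\mu$ be the uniform probability measure on $\K$. This product of two
unit balls has dimension $2Nr\leq8d$, because $\max(s,N-s)\geq N/2$. Every
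$(U,V)\in\K$ satisfies $\|UV\|_F\leq1$.

For distinct $P_X,P_Y\in\mathcal{P}_{N,s}$, we have
\begin{equation}\label{factor}
Z:=\frac{P_X-P_Y}{\|P_X-P_Y\|_F}=UV\quad\text{for some }(U,V)\in\K.
\end{equation}
Indeed, $P_X-P_Y=(I_N-P_Y)-(I_N-P_X)$ has rank at most $2s$ and at most
$2(N-s)$. So we may take for $U$ any $r$ orthonormal columns whose span
contains the columns of $Z$, and set $V=U^\T Z$.

\subsection{One quadratic form and many matrices}
The first lemma shows that a quadratic form that is large at one product $UV$
is large at many.

\begin{lemma}\label{lem:volume}
Let $q$ be any quadratic form on $\R^{N\times N}$, and let
$M=\max_{(U,V)\in\K}|q(UV)|$. Then the set
$S=\{(U,V)\in\K:|q(UV)|\geq M/3\}$ satisfies $\mu(S)\geq\frac14\,5^{-2Nr}$.
\end{lemma}

\begin{proof}
Let the maximum be attained at $(U_0,V_0)$. For $(U,V)\in\K$, put
\[
U_\pm=\frac{4U_0\pm U}{5},\qquad V_\pm=\frac{4V_0\pm V}{5}.
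\]
By the triangle inequality, the four pairs $(U_a,V_b)$ with $a,b\in\{+,-\}$ lie
in $\K$. The parallelogram law $q(A+B)+q(A-B)=2q(A)+2q(B)$, used once in each
factor, gives
\begin{equation}\label{identity}
\frac14\sum_{a,b}q(U_aV_b)
=\frac{256\,q(U_0V_0)+16\,q(U_0V)+16\,q(UV_0)+q(UV)}{625}.
\end{equation}
Since $\K$ is a product, it contains $(U_0,V)$ and $(U,V_0)$. The right side
therefore has absolute value at least $(256-33)M/625\geq M/3$, so one of the
pairs $(U_a,V_b)$ lies in $S$. Thus $\K$ is contained in the union of the
preimages of $S$ under the four affine maps $(U,V)\mapsto(U_a,V_b)$. Each map
shrinks lengths by the factor $5$, so
$\mathrm{vol}(\K)\leq4\cdot5^{2Nr}\,\mathrm{vol}(S)$.
\end{proof}

\subsection{One matrix and a random quadratic form}
From now on, $q$ is the quadratic form that measures the distortion of the
random orthoprojector,
\[
q(Z)=\frac{N^2}{m}\|\A(Z)\|_2^2-\|Z\|_F^2.
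\]
The second lemma is the standard estimate for a single vector that underlies
the Johnson--Lindenstrauss lemma; compare \cite{DG}. We include a proof for
completeness.

\begin{lemma}\label{lem:single}
If $Z$ is fixed with $\|Z\|_F\leq1$, and $0<\delta\leq1$, then
$\Prob\{|q(Z)|\geq\delta\}\leq2\e^{-m\delta^2/8}$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|Z\|_F=1$. Let $g$ be a standard Gaussian vector
in $\R^{N^2}$, and put $\chi=g_1^2+\cdots+g_m^2$. The direction
$\theta=g/\|g\|_2$ is uniform on the sphere and independent of $\|g\|_2$, so
$\E[\chi\mid\theta]=N^2(\theta_1^2+\cdots+\theta_m^2)$. By rotation invariance,
this variable has the same distribution as $N^2\|\A(Z)\|_2^2=m+mq(Z)$. For
$|t|\leq1/4$, Jensen's inequality now gives
\[
\E\,\e^{tmq(Z)}\leq\E\,\e^{t(\chi-m)}
=\left(\frac{\e^{-t}}{\sqrt{1-2t}}\right)^m\leq\e^{2mt^2},
\]
where the last step uses
$-t-\frac12\log(1-2t)=\sum_{k\geq2}\frac{(2t)^k}{2k}
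\leq\frac{t^2}{1-2|t|}\leq2t^2$.
Markov's inequality with $t=\pm\delta/4$ bounds each tail by
$\e^{-m\delta^2/4+m\delta^2/8}$.
\end{proof}

\section{Proof of Main Result}
\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M=\max_{(U,V)\in\K}|q(UV)|$, which is a continuous function of $\A$.
Whenever $M>\varepsilon$, Lemma \ref{lem:volume} and $2Nr\leq8d$ give
\[
\mu\{(U,V)\in\K:|q(UV)|\geq\varepsilon/3\}\geq\tfrac14\,5^{-8d}.
\]
Take the expectation of the left side over $\A$. By Fubini's theorem and Lemma
\ref{lem:single},
\begin{equation}\label{fubini}
\tfrac14\,5^{-8d}\,\Prob\{M>\varepsilon\}
\leq\int_{\K}\Prob\{|q(UV)|\geq\varepsilon/3\}\,\mathrm{d}\mu(U,V)
\leq2\e^{-m\varepsilon^2/72}.
\end{equation}
Since $d\geq1$ and $8\cdot5^8<\e^{15}$, assumption \eqref{mbound} yields
\[
\Prob\{M>\varepsilon\}<\e^{15d-m\varepsilon^2/72}\leq\e^{-\beta d}.
\]
When $M\leq\varepsilon$, every matrix $Z$ in \eqref{factor} satisfies
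$|q(Z)|\leq\varepsilon$, and hence
\[
(1-\varepsilon)^2\leq1-\varepsilon\leq\frac{N^2}{m}\|\A(Z)\|_2^2
\leq1+\varepsilon\leq(1+\varepsilon)^2.
\]
Taking square roots gives \eqref{rip}.
\end{proof}

\section{Conclusion}
We have proved the theorem of Shen and Gu, without its logarithmic factor, from
a rank bound, the parallelogram law, and the concentration of a single vector.
The upper and lower bounds come from the same identity. Nearby subspaces, which
are the reason for computing the reach in \cite{SG}, need no separate
treatment, because normalizing a difference does not change its rank.

The distribution of $\A$ enters only in the last inequality of \eqref{fubini}.
For any random linear map $\Phi$, the same argument with
$q(Z)=\|\Phi(Z)\|_2^2-\|Z\|_F^2$ gives
\[
\Prob\{M>\varepsilon\}\leq
4\cdot5^{2Nr}\sup_{\|Z\|_F=1}\Prob\{|q(Z)|\geq\varepsilon/3\}.
\]
This holds for every $1\leq r\leq N$, and every matrix of unit Frobenius norm
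and rank at most $r$ factors as in \eqref{factor}. The proof therefore also
covers the RIP of low rank matrices, under Gaussian compression or any other
random compression that concentrates on a single vector.

\begin{thebibliography}{99}

\bibitem{BDDW}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
\newblock A simple proof of the restricted isometry property for random
matrices.
\newblock {\em Constructive Approximation}, 28(3):253--263, 2008.

\bibitem{RFP}
B.~Recht, M.~Fazel, and P.~A. Parrilo.
\newblock Guaranteed minimum-rank solutions of linear matrix equations via
nuclear norm minimization.
\newblock {\em SIAM Review}, 52(3):471--501, 2010.

\bibitem{CP}
E.~J. Cand\`es and Y.~Plan.
\newblock Tight oracle inequalities for low-rank matrix recovery from a minimal
number of noisy random measurements.
\newblock {\em IEEE Transactions on Information Theory}, 57(4):2342--2359,
2011. arXiv:1001.0339.

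\bibitem{SG}
X.~Shen and Y.~Gu.
\newblock Restricted isometry property of subspace projection matrix under
random compression.
\newblock {\em IEEE Signal Processing Letters}, 2015. arXiv:1502.02245.

\bibitem{YWR}
H.~L. Yap, M.~B. Wakin, and C.~J. Rozell.
\newblock Stable manifold embeddings with structured random matrices.
\newblock {\em IEEE Journal of Selected Topics in Signal Processing},
7(4):720--730, 2013.

\bibitem{Szarek}
S.~J. Szarek.
\newblock Metric entropy of homogeneous spaces.
\newblock In {\em Quantum Probability}, Banach Center Publications 43, pages
395--410, 1998.

\bibitem{DJ}
R.~Delogne and L.~Jacques.
\newblock Random features for Grassmannian kernel approximation with bounded
rank-one projections.
\newblock arXiv:2608.04227, 2026.

\bibitem{SZ}
D.~St\"oger and Y.~Zhu.
\newblock Non-convex matrix sensing: Breaking the quadratic rank barrier in the
sample complexity.
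\newblock arXiv:2408.13276, 2024.

\bibitem{ZK}
Y.~Zhang and J.~Kileel.
\newblock Norming sets for tensor and polynomial sketching.
\newblock arXiv:2506.05174, 2025.

\bibitem{Chiclana}
R.~Chiclana.
\newblock Randomly permuted orthogonal products and fast dimension reduction.
\newblock arXiv:2608.18557, 2026.

\bibitem{BG}
Yu.~A. Brudnyi and M.~I. Ganzburg.
\newblock On an extremal problem for polynomials in $n$ variables.
\newblock {\em Mathematics of the USSR-Izvestiya}, 7(2):345--356, 1973.

\bibitem{Barvinok}
A.~Barvinok.
\newblock Estimating maximum by moments for functions on orbits.
\newblock arXiv:math/0201020, 2002.

\bibitem{Zhivotovskiy}
N.~Zhivotovskiy.
\newblock Dimension-free bounds for sums of independent matrices and simple
tensors via the variational principle.
\newblock {\em Electronic Journal of Probability}, 29, 2024. arXiv:2108.08198.

\bibitem{DG}
S.~Dasgupta and A.~Gupta.
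\newblock An elementary proof of a theorem of Johnson and Lindenstrauss.
\newblock {\em Random Structures \& Algorithms}, 22(1):60--65, 2003.

\end{thebibliography}
\end{document}
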